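# Breakdown of the Weighted Likelihood Estimator Based on Orthant Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate weighted likelihood method of Majumder et al. (2021) compares the empirical and model probabilities of the least likely orthant at each observation. We ask whether its estimating equation keeps a root near the true parameter under slight contamination. We consider the model $N_d(\mu,I)$, contamination of size $\epsilon$ in total variation, and smooth unimodal weight functions $H$ with $A=\int_{-1}^\infty H(\tau)(1+\tau)^{-1}d\tau<\infty$. These include all four families proposed by those authors. If only one coordinate of $\mu$ is unknown, there is always a root within $(1+o(1))\sqrt{2A\epsilon}$ of the truth as $\epsilon\to0$, and this is sharp for $d\ge2$. If the whole vector is unknown and $d\ge2$, an arbitrarily small contamination can remove every root from any given ball. The functional then has breakdown point zero under every rule for choosing among exact roots. The proof carries the roots away along curves that are nearly orthogonal to the estimating function.

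## 1 Introduction

We study the global robustness of a weighted likelihood estimator. Given a sample $X_1,\dots,X_n$ and a model with score $u_\theta$, such an estimator solves
$$\sum_{i=1}^n H(\tau_{n,\theta}(X_i))\,u_\theta(X_i)=0 .$$
The residual $\tau_{n,\theta}$ measures the disagreement between data and model, and $H$ converts it into a weight.

Markatou et al. (1998), building on Lindsay (1994), used residuals based on densities. Biswas et al. (2015) replaced the densities by tail probabilities. Majumder et al. (2021) developed this proposal, introduced four families of weights, and treated multivariate data through orthant probabilities. Their evidence for robustness consists of influence function calculations, simulations and examples. They use a rule for choosing among multiple roots, and leave the comparison of the four families to later research.

Other multivariate versions use Mahalanobis distances (Agostinelli and Greco 2017) or half-space depth (Agostinelli et al. 2025). The latter paper contains the closest global result known to us: a finite sample location breakdown point of at least one half for a trimmed depth-based weight. There the outliers tend to infinity while the sample size is fixed. We know of no maximum bias or breakdown result for the orthant method.

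Root selection can succeed only if a good root exists. For a redescending M-estimator, a bounded objective function supplies one (see Huber 1984). The orthant equation is not derived from an objective function. Such equations are known to make the choice among roots difficult (Small et al. 2000), but here there is an earlier question. *Is there a good root to choose?*

The answer depends on the number of unknown parameters. Whatever the rest of the data, the contribution of one observation to the equation for a coordinate $\mu_j$ has a bounded integral over $\mu_j$. For one unknown normal mean this forces a root near the truth and gives the exact leading term of the maximum bias in dimensions $d\ge2$. For an unknown mean vector the same bound holds, and yet all nearby roots can be removed.

Section 2 fixes the notation, and Section 3 states the statistical results. Section 4 derives the breakdown theorem from two statements about vector fields. Section 5 discusses the scope of the results. The remaining proofs are in the Appendix.

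## 2 The Orthant Residual and the Area of a Weight Function

### 2.1 The Residual

For $s\in\{-1,1\}^d$ let $O_s(x)=\{z:s_j(z_j-x_j)\ge0\text{ for all }j\}$. Our model is $F_\mu=N_d(\mu,I)$. Its least likely orthant at $x$ is given by the sign vector $s(x-\mu)$, where zero is given the sign $+1$. This orthant has probability
$$D_\mu(x)=\prod_{j=1}^d\bar\Phi(|x_j-\mu_j|),\qquad\bar\Phi=1-\Phi .$$
For a distribution $G$ with finite mean, the residual and estimating function of Majumder et al. (2021, Section 7.1) are
$$\tau_{G,\mu}(x)=\frac{G(O_{s(x-\mu)}(x))}{D_\mu(x)}-1,\qquad \Psi_G(\mu)=\int H(\tau_{G,\mu}(x))(x-\mu)\,dG(x).$$
For a sample, $G$ is the empirical distribution.

### 2.2 The Area of a Weight Function

We assume the following throughout.

1. $H$ is continuous on $[-1,\infty)$ and $C^\infty$ on $(-1,\infty)$, with $0\le H\le H(0)=1$.
2. $H$ is nondecreasing on $[-1,0]$ and nonincreasing on $[0,\infty)$.
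3. The *area* $A=\int_{-1}^\infty H(\tau)(1+\tau)^{-1}d\tau$ is finite.

The four families of Majumder et al. satisfy these conditions, and their areas are gamma or beta integrals. In Table 1, $\kappa(a)=e^aa^{-a}\Gamma(a)$ and $c=(d_1-2)/(d_2+2)$.

**Table 1.** Areas of the four weight functions, with values at the recommended tuning

| Weight | $A$ | Tuning | Value | $\sqrt{2A}$ |
|---|---|---|---|---|
| 1 | $\kappa(\alpha-1)$ | $\alpha=1.01$ | 105.2 | 14.5 |
| 2 | $\kappa(1-1/k)/k$ | $k=1.01$ | 105.1 | 14.5 |
| 3 | $\xi\,\kappa(1+\xi)$ | $\xi=10$ | 7.6 | 3.9 |
| 4 | $(1+c)^{(d_1+d_2)/2}c^{1-d_1/2}\,\mathrm{Beta}(\frac{d_1}2-1,\frac{d_2}2+1)$ | $(d_1,d_2)=(2.1,1)$ | 24.2 | 7.0 |

## 3 Global Robustness of the Weighted Likelihood Estimator

By equivariance we take the true mean to be zero. Let $\mathcal N_\epsilon$ consist of the distributions with finite mean that lie within total variation distance $\epsilon$ of $F_0$. This is the population form of replacing a fraction $\epsilon$ of the data. We measure bias by the root nearest to the truth, so that lower bounds apply to every selection rule.

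### 3.1 One Unknown Mean

Suppose that $\mu=\theta e_1$, where $e_1,\dots,e_d$ is the standard basis. The estimating function is $\psi_G(\theta)=e_1\cdot\Psi_G(\theta e_1)$. Put
$$B^{(1)}_d(\epsilon)=\sup_{G\in\mathcal N_\epsilon}\inf\{|\theta|:\psi_G(\theta)=0\}.$$

**Theorem 1.** *For every fixed $d\ge1$, $\limsup_{\epsilon\to0}B_d^{(1)}(\epsilon)/\sqrt\epsilon\le\sqrt{2A}$. For $d\ge2$,*
$$B_d^{(1)}(\epsilon)\sim\sqrt{2A\epsilon}\qquad(\epsilon\to0).$$

For $d\geq2$, a single number therefore compares weight functions in this problem. Note that $A$ is sensitive to $H$ near $\tau=-1$. Protection against outliers depends on the weight given to orthants that contain too *few* observations.

### 3.2 An Unknown Mean Vector

Now put
$$B_d(\epsilon)=\sup_{G\in\mathcal N_\epsilon}\inf\{|\mu|:\Psi_G(\mu)=0\}.$$

**Theorem 2.** *Let $d\ge2$, $0<\epsilon<1$ and $b>0$. Let $P$ be any distribution with a compactly supported $C^\infty$ density. There is a distribution $Q$ with a bounded, compactly supported density such that $G=(1-\epsilon)P+\epsilon Q$ satisfies*
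$$\Psi_G(\mu)\ne0\quad\text{for all }|\mu|\le b .$$
*Consequently $B_d(\epsilon)=\infty$ for every $\epsilon>0$.*

For this $G$ the function $\Psi_G$ is continuous, so the roots are not lost through jumps. Roots do exist, since $\mu\cdot\Psi_G(\mu)\le0$ on large spheres, but all of them are far away.

**Corollary 1.** *Let $d\ge2$, $\epsilon>0$ and $b>0$, and let $X_1,X_2,\dots$ be i.i.d. $N_d(0,I)$. Almost surely, for all large $n$, one can replace at most $\epsilon n$ of $X_1,\dots,X_n$ so that the weighted likelihood equation has no root with $|\mu|\le b$.*

## 4 The Mechanism of Breakdown

### 4.1 Vector Fields Produced by Contamination

Let $d\ge2$. Put $\mathcal B=\{|\mu|\le b\}$, $L=b+2$ and $\mathcal C=(-L,L)^d$. We write $\mu_{-j}$ for $\mu$ without its $j$th coordinate, and read vector inequalities coordinatewise.

Let $\varphi\ge0$ be continuous with compact support. An *elementary field* of *price* $\int\varphi$ has one of two forms.

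* **Type I:** $\varphi(u\cdot\mu)\,u$, where $u$ is a unit vector with no zero coordinate.
* **Type II:** $\varphi(u\cdot\mu)\,\lambda\{y:y\ge\mu_{-j}\}\,u$, where $u=\pm e_j$ and $\lambda$ is an absolutely continuous probability measure on $[-L,L]^{d-1}$.

Type I fields are gradients. They come from distant outliers, arranged so that they avoid one another's outer orthants. Type II fields come from outliers near a coordinate axis, whose least likely orthant changes as $\mu$ moves. These fields can have nonzero circulation.

A *plan* is a finite list of elementary fields, and its price is the sum of their prices. The *cost* $N(W)$ of a continuous field $W$ is the infimum of the numbers $c$ such that $W$ is a uniform limit on $\mathcal B$ of sums of plans of price at most $c$. The cost is subadditive, positively homogeneous, and lower semicontinuous under uniform convergence on $\mathcal B$.

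**Proposition 1.** *Let $P,\epsilon,b$ be as in Theorem 2. There are a smooth field $V$ on $\mathbb R^d$ and an $\eta>0$ with the following property. If $N(W)<\eta$, then $V+W$ is a uniform limit on $\mathcal B$ of functions $\Psi_{(1-\epsilon)P+\epsilon Q}$, where each $Q$ has a bounded, compactly supported density.*

### 4.2 Removing the Zeros

**Theorem 3.** *Let $d\ge2$. For every smooth field $V$ on $\mathbb R^d$ and every $\eta>0$, there is a smooth field $W$ with $N(W)<\eta$ such that $V+W$ has no zero in $\mathcal B$.*

The main step is that a nondegenerate zero can be carried out of $\mathcal B$ along a path $\Gamma$ at a cost of about $C_d\int_\Gamma|V\cdot d\mu|$. The length and curvature of the path do not enter this bound.

As an illustration, take $V=-\mu$ in the plane. Every path from the origin to the boundary has integral at least $b^2/2$. Now add the weak rotation $\delta(-\mu_2,\mu_1)$, which costs $O(\delta)$. The curves orthogonal to the field change from circles into spirals joining the origin to the boundary, and along them the integral is zero. In the language of Carathéodory (1909), the rotation makes every point accessible.

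*Proof of Theorem 2.* Take $V$ and $\eta$ from Proposition 1, and $W$ from Theorem 3. Choose $Q$ with $\sup_{\mathcal B}|\Psi_G-V-W|<\min_{\mathcal B}|V+W|$. For the last assertion, use contamination $\epsilon/2$ and a $P$ within total variation distance $\epsilon/2$ of $F_0$. ∎

*Proof of Corollary 1.* Take $G\in\mathcal N_{\epsilon/2}$ from Theorem 2. Couple the $X_i$ with $Y_i\sim G$, independently over $i$, so that $\Pr(X_i\ne Y_i)\le\epsilon/2$. Eventually at most $\epsilon n$ of the first $n$ pairs differ.

The empirical orthant probabilities of the $Y_i$ converge uniformly, and $D_\mu(x)$ is bounded below for $x\in\operatorname{supp}G$ and $\mu\in\mathcal B$. Hence the sample weights converge uniformly to $H(\tau_{G,\mu})$. The function $H(\tau_{G,\mu}(x))(x-\mu)$ is bounded there, and at each $\mu$ it is continuous in $\mu$ for almost every $x$. These conditions give a uniform strong law over the compact set $\mathcal B$. So the sample estimating function converges uniformly to $\Psi_G$, which is bounded away from zero on $\mathcal B$. ∎

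## 5 Conclusion

In the normal location model with identity covariance, the orthant method is stable when one mean is unknown. It breaks down when the whole mean vector is unknown and $d\ge2$, and no choice among the weights of Section 2.2 prevents this. In this model there is a simple remedy. If the univariate method is applied to each coordinate, Theorem 1 provides a root within $(1+o(1))\sqrt{2dA\epsilon}$ of the truth.

Theorem 2 is a worst case statement about exact roots. Points with $|\mu|+|\Psi_G(\mu)|=O(\sqrt\epsilon)$ always remain (Section A.2). Corollary 1 requires very large samples. It excludes a bias bound that is uniform in $n$, and does not assert unbounded bias at fixed $n$.

Our construction removes the extreme tails of the normal distribution before adding outliers. We have not settled the case of purely additive contamination of the exact normal law, nor the cases of correlated coordinates or unknown covariance.

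## Appendix: Proofs

Put $h(v)=H(e^v-1)$ and $h(-\infty)=H(-1)=0$. Then $h$ is unimodal, with integral $A$ and total variation 2, and $h(v)=o(1/v)$ as $v\to\infty$. The *contribution* of a part $G'$ of $G$ is $\int H(\tau_{G,\mu})(x-\mu)\,dG'$. A *cube* is a uniform mass on a cube with sides parallel to the axes.

### A.1 Clusters of Outliers

Let $u$ be a unit vector, let $x_R=Ru+O(1)$ with $R\to\infty$, and let $\varphi\geq0$ be continuous with compact support. A *cluster at $x_R$ with profile $\varphi$* contains, for each $t\in R^{-2}\mathbb Z$,
$$n_t=\Big\lfloor\frac{\varphi(t)}{AR^2q_t}\Big\rfloor\ \text{ cubes of mass }\ q_t=D_0(x_R)e^{Rt}.$$
All the cubes lie within $R^{-2}$ of $x_R$. Since $q_t\le e^{-R^2/3}$ on the support of $\varphi$ for large $R$, the total mass tends to $A^{-1}\int\varphi$.

A cluster forming part of $G$ is *exposed in direction $s$* if, for every $x$ in one of its cubes, $O_s(x)$ contains no mass of $G$ other than that of this cube.

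**Lemma 1.** *The following limits are uniform in $\mu\in\mathcal B$.*

*(a) For a cluster exposed in direction $s$,*
$$\int_{\rm cluster}h\Big(\log\frac{G(O_s(x))}{D_\mu(x)}\Big)(x-\mu)\,dG(x)\to\varphi(u\cdot\mu)\,u .$$

*(b) Fix $m_0>0$ and consider mass at distance $R+O(1)$ from the origin. The contribution of the points with $G(O_{s(x-\mu)}(x))\ge m_0$ tends to zero. So does the contribution of a cube of mass at least $m_0$.*

*Proof.* For $z\ge0$ we have $\log\bar\Phi(z)=-z^2/2-\log(1+z)+O(1)$, and $(\log\bar\Phi)'(z)=O(1+z)$. Hence
$$\log\{D_\mu(x_R)/D_0(x_R)\}=Rt_\mu,\qquad t_\mu=u\cdot\mu+O(1/R),$$
and $\log D_\mu$ varies by $O(1/R)$ over the cluster.

At a uniform point of an exposed cube, $G(O_s(x))=q_te^\xi$, where $\xi$ is the logarithm of a product of $d$ independent uniform variables. So $R$ times the integral of the weight is
$$A^{-1}\,\mathbb E\sum_t\varphi(t)\,R^{-1}h\big(R(t-t_\mu)+\xi+O(1/R)\big)+o(1),$$
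where each term is averaged over the cubes with index $t$.

For fixed $\xi$ this is a Riemann sum of mesh $1/R$ for $\int\varphi(t_\mu+(v-\xi)/R)h(v)\,dv$. Because $h$ is integrable and of bounded variation, the sum is bounded uniformly in $\xi$ and $\mu$, and for each $\xi$ it tends to $A\varphi(u\cdot\mu)$ uniformly in $\mu$. Dominated convergence and $x-\mu=Ru+O(1)$ give (a).

For (b), a point whose orthant has mass at least $m_0R^{-2d}$ has weight at most $h(R^2/3)=o(R^{-2})$. In a cube of mass at least $m_0$, this covers all but a fraction $O(R^{-2})$ of the points. The score is $O(R)$. ∎

### A.2 Proof of Theorem 1

Write $G\in\mathcal N_\epsilon$ as a sum $G_0+G_1$ of nonnegative measures, where $G_0\le F_0$ and $G_1$ has mass at most $\epsilon$. Fix $c>0$. We claim that, uniformly over such decompositions and over $|\mu|\le c\sqrt\epsilon$,
$$\int H(\tau_{G,\mu})(x-\mu)\,dG_0=-\mu+O(\epsilon^{0.6}).\tag{1}$$

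Hölder's inequality gives $\int(x-\mu)\,dG_0=-\mu+O(\epsilon^{3/4})$, so it remains to bound $\int(1-H)|x-\mu|\,dF_0$. Where $D_\mu(x)\ge\epsilon^{2/3}$, we have $|x-\mu|=O(\sqrt{\log(1/\epsilon)})$. For the selected orthant $O$ it follows that
$$|\tau_{G,\mu}(x)|\le\frac{\epsilon}{D_\mu(x)}+\Big|\frac{F_0(O)}{F_\mu(O)}-1\Big|=O(\epsilon^{1/3}).$$
Since $H'(0)=0$, there $1-H=O(\epsilon^{2/3})$. The remaining region gives at most $\epsilon^{0.6}\int|x-\mu|D_\mu^{-0.9}dF_0=O(\epsilon^{0.6})$. This proves (1).

*Upper bound.* Fix $x$. For $\theta<x_1$ the selected orthant does not change, so the weight is $h(C-\log\bar\Phi(x_1-\theta))$ with $C\in[-\infty,\infty)$ independent of $\theta$. As $-(\log\bar\Phi)'(z)\ge z$,
$$\int_{-\infty}^{x_1}H(\tau_{G,\theta e_1}(x))\,|x_1-\theta|\,d\theta\le A.\tag{2}$$
The same bound holds over $\theta>x_1$. With $\beta=c\sqrt\epsilon$, (1) and (2) give
$$\int_0^\beta\psi_G\le(A-c^2/2)\epsilon+o(\epsilon),\qquad\int_{-\beta}^0\psi_G\ge(c^2/2-A)\epsilon+o(\epsilon).$$
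The function $\psi_G$ is continuous, because the score vanishes where the orthant changes. For $c>\sqrt{2A}$ and small $\epsilon$ it takes both signs on $[-\beta,\beta]$, and so has a root there.

*Lower bound.* Let $d\ge2$ and $c<\sqrt{2A}$. Choose a continuous, compactly supported $\varphi_0\ge0$ with $\int\varphi_0<A$ and $\varphi_0(t)>t$ on $[-c,c]$. Put
$$u=d^{-1/2}(1,\dots,1),\qquad\varphi(t)=\sqrt{d\epsilon}\,\varphi_0\big(t\sqrt{d/\epsilon}\big).$$
Let $G_1$ be a cluster at $Ru$ with profile $\varphi$, whose cubes are centred at distinct points of the sphere $|x|=R$. Its mass tends to a limit in $(0,\epsilon)$. Let $G_0$ be the restriction of $F_0$ to the centred ball that makes the total mass one.

The upper orthant of each centre meets the sphere only at that centre. So for large $R$ and small enough cubes, the cluster is exposed in direction $(1,\dots,1)$. By (1) and Lemma 1(a), for $|t|\le c$ and $R$ sufficiently large,
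$$\epsilon^{-1/2}\psi_G(t\sqrt\epsilon)=\varphi_0(t)-t+O(\epsilon^{0.1}).$$
This is positive when $\epsilon$ is small. ∎

The bound (2) holds in each coordinate, with the other coordinates of $\mu$ fixed at any values. Together with (1), it shows that the average of $|\Psi_G|$ over $[-\sqrt\epsilon,\sqrt\epsilon]^d$ is $O(\sqrt\epsilon)$. This proves the remark in Section 5.

### A.3 Two Bounds on the Cost

Write $\partial_{-j}=\prod_{i\ne j}\partial/\partial\mu_i$. Part (b) below is a form of the known bound on variation with respect to half-spaces (Barron 1992; Kůrková et al. 1997).

**Lemma 2.** *(a) If $W\in C_c^\infty(\mathcal C;\mathbb R^d)$, then $N(W)\le\sum_j\int|\partial_{-j}W_j|$.*

*(b) If $U$ is smooth and supported in $\{|z|\le\rho\}$, and $T$ is any invertible affine map, then $N(\nabla(U\circ T))\le C_{d,\rho}\|U\|_{C^{d+2}}$.*

*Proof.* (a) We have $W_j(\mu)=\int_{y\ge\mu_{-j}}k(\mu_j,y)\,dy$ with $k=(-1)^{d-1}\partial_{-j}W_j$. By a partition of unity, $k^+$ and $k^-$ are uniform limits of finite sums of products of a nonnegative continuous function of $\mu_j$ and one of $y$, all supported in $\mathcal C$. These products give Type II fields in the directions $e_j$ and $-e_j$. Their total price tends to $\int|k|$.

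(b) Fourier inversion in polar coordinates gives $\nabla U(z)=\int_{S^{d-1}}\varphi_u(u\cdot z)\,u\,du$, with the real functions
$$\varphi_u(t)=\frac{i}{2(2\pi)^d}\int_{\mathbb R}r|r|^{d-1}\hat U(ru)e^{irt}\,dr .$$
Two integrations by parts show that $|\varphi_u(t)|\le C_{d,\rho}\|U\|_{C^{d+2}}/(1+t^2)$.

Composing with $T$ turns each integrand into a field $\tilde\varphi(\tilde u\cdot\mu)\tilde u$ with $|\tilde u|=1$ and $\int|\tilde\varphi|=\int|\varphi_u|$. Take Riemann sums in $u$, and perturb the directions to make their coordinates nonzero. Cut each $\tilde\varphi$ off outside $[-L,L]$, and assign its negative part to the direction $-\tilde u$. This gives the required Type I plans. ∎

### A.4 Proof of Proposition 1

Outliers also alter the weights of the observations from $P$, since they lie in the orthants of those observations. We add balancing mass to make this effect small, and then cancel what remains by iteration.

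Let $f$ be the density of $P$, and choose $L'>L+2$ with $\operatorname{supp}f\subset(-L',L')^d$. Define $m$ by
$$m\{2^d+2d(2^{d-1}+1)\}=\epsilon .$$
Let $\ell$ be a smooth probability density supported in $(-L',L')^{d-1}$ and positive on $[-L-1,L+1]^{d-1}$. For $0<r\le1$, let $k_r$ be a smooth probability density on $\mathbb R^{d-1}$ supported in $\{|y|\le r\}$. We identify densities with their measures.

For a plan $\mathcal P$ and $u=\pm e_j$, let $\nu_u=A^{-1}\sum(\int\varphi)\lambda$, summed over its Type II fields in direction $u$. Choose $\eta_r>0$ so that $2\eta_r\le Am/2$, and so that every plan of price less than $2\eta_r$ has $\nu_u*k_r\le m\ell$ for all $u$. Call these plans *admissible*. For an admissible plan define
$$q_s^{\mathcal P}(x)=(d+1)m+\sum_{j=1}^d\big(m\ell+\nu_{s_je_j}-\nu_{s_je_j}*k_r\big)\big(O_{s_{-j}}(x_{-j})\big),$$
$$K_s(x,\mu,q)=(1-\epsilon)f(x)\,(x-\mu)\,H\Big(\frac{(1-\epsilon)P(O_s(x))+q}{F_\mu(O_s(x))}-1\Big),$$
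$$V^{\mathcal P}(\mu)=\sum_s\int_{O_s(\mu)}K_s(x,\mu,q^{\mathcal P}_s(x))\,dx .$$
We have $m\le q_s^{\mathcal P}\le1$, and $K_s$ is smooth for $q>0$. Let $V$ be the field $V^{\mathcal P}$ of the empty plan. The substitution $x=\mu+z$ shows that $V$ is smooth.

**Step 1.** *If $\mathcal P$ is admissible and has sum $E$, then $V^{\mathcal P}+E$ is a uniform limit of functions $\Psi_G$ of the required kind.*

Replace each $\lambda$ by an empirical measure $\tilde\lambda$ on $M$ points with distinct coordinates, chosen so that its orthant probabilities converge uniformly to those of $\lambda$ as $M\to\infty$. We build $\epsilon Q$ from the following groups, letting first $R$ and then $M$ tend to infinity.

*Sphere groups.* For each Type I field, place a cluster at $Ru$ with profile $\varphi$. For each sign vector $s$, add one cube in a further fixed direction with nonzero coordinates of signs $s$. Choose its mass so that the cubes with signs $s$ have total mass $m$. This extra cube has mass at least $m/3$ for large $R$. All centres are distinct points of the sphere $|x|=R$.

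*Axis groups.* For each $u=\pm e_j$, write $[z,y]$ for the point with $u\cdot x=z$ and $x_{-j}=y$. The group for $u$ has three parts.

* For each Type II field in direction $u$ and each atom $y$ of its $\tilde\lambda$, place a cluster at $[R-\sum_iy_i,\,y]$ with profile $\varphi/M$. All centres are distinct points of the hyperplane $z+\sum_iy_i=R$.
* For each $s'\in\{-1,1\}^{d-1}$, place a *blocking cube* of mass $m$. Its centre is $[R-2dL,\,2L's']$ if $s'=(1,\dots,1)$, and $[R+2dL,\,2L's']$ otherwise.
* Add *balancing mass*, with density $m\ell-\nu_u*k_r$ in $y$ and with $z$ uniform on $[R-4dL,R-3dL]$.

The total mass tends to $\epsilon$. Change the mass of one blocking cube by $o(1)$ to make it exactly $\epsilon$. Take all cubes so small that, whenever one centre lies outside a closed orthant of another, the same holds for all points of the two cubes.

Consider a Type I cluster. Every point in the outer orthant of one of its centres has all coordinates of modulus at least a fixed multiple of $R$. Since $d\ge2$, that orthant misses the axis groups as well as $P$. It meets the sphere only at its vertex. So the cluster is exposed, and by Lemma 1(a) it contributes its elementary field in the limit.

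A Type II cluster is exposed in the direction of increasing $z$ and increasing $y$. Indeed, this orthant lies in $\{z\ge R-dL\}$ and meets the hyperplane only at its vertex. The only other mass with $z\ge R-dL$ consists of blocking cubes with some coordinate $y_i$ near $-2L'$, and the orthant misses those.

At a point $[z,y]$ of such a cluster, the exposed orthant is the selected one exactly when $y\ge\mu_{-j}$. Otherwise the selected orthant contains a blocking cube, and Lemma 1(b) applies. For each $\mu$ and each $\tilde\lambda$, at most $d-1$ clusters contain points of both kinds, and by Lemma 1 they contribute $O(1/M)+o(1)$. So the Type II clusters also contribute their elementary fields in the limit.

The selected orthant of every point of the balancing mass contains a blocking cube. By Lemma 1(b), the balancing mass, the blocking cubes and the extra cubes on the sphere all contribute $o(1)$.

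Finally let $x\in\operatorname{supp}f$. The orthant $O_s(x)$ contains the sphere group with signs $s$. From each axis group $s_je_j$ it contains one blocking cube, together with the cluster and balancing mass for which $y\in O_{s_{-j}}(x_{-j})$. It contains no other contamination. Hence $\epsilon Q(O_s(x))\to q_s^{\mathcal P}(x)$ uniformly, and the contribution of $(1-\epsilon)P$ tends to $V^{\mathcal P}$.

**Step 2.** *Suppose that an admissible plan $\mathcal P'$ is obtained from $\mathcal P$ by appending fields of total price $c$. Then*
$$N(V^{\mathcal P}-V^{\mathcal P'})+\sup_{\mathcal B}|V^{\mathcal P}-V^{\mathcal P'}|\le Crc,\tag{3}$$
*where $C$ depends neither on $r$ nor on the plans.*

Moving a point $y$ by at most $r$ changes its membership of $O_{s_{-j}}(x_{-j})$ only for $x$ in a subset of $\operatorname{supp}f$ of volume $O(r)$. Therefore
$$\int_{\operatorname{supp}f}|q_s^{\mathcal P}-q_s^{\mathcal P'}|\,dx=O(rc).$$
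On $\mathcal C$, the difference of the two kernels and its $\mu$-derivatives of order less than $d$ are $O(|q_s^{\mathcal P}-q_s^{\mathcal P'}|(x))$. This bounds the supremum in (3).

To bound the cost, replace the indicator of $x\in O_s(\mu)$ by $\prod_i\Phi(s_i(x_i-\mu_i)/\sigma)$. Multiply by a fixed cutoff in $C_c^\infty(\mathcal C)$ equal to one on $\mathcal B$, and apply Lemma 2(a). Each factor of the product is differentiated at most once and has total variation one. The resulting bound is thus $O(rc)$ uniformly in $\sigma$. Let $\sigma\to0$ and use lower semicontinuity.

**Step 3.** Fix $r$ with $Cr\le1/3$, and put $\eta=\eta_r$. Given $W$ with $N(W)<\eta$ and $\delta>0$, start with $W_1=W$ and the empty plan $\mathcal P_0$.

Suppose that $N(W_k)<2^{1-k}\eta$. Form $\mathcal P_k$ by appending to $\mathcal P_{k-1}$ fields of price less than $2^{1-k}\eta$ whose sum $E_k$ is within $2^{-k}\delta$ of $W_k$ on $\mathcal B$. This plan is admissible. Put $W_{k+1}=V^{\mathcal P_{k-1}}-V^{\mathcal P_k}$. By (3), both its cost and its supremum on $\mathcal B$ are less than $2^{-k}\eta$.

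By telescoping, $V^{\mathcal P_n}+\sum_{k\le n}E_k$ is within $\delta$ of $V+W-W_{n+1}$. Since $W_{n+1}\to0$ and $\delta$ is arbitrary, Step 1 completes the proof. ∎

### A.5 Fields Supported in Thin Tubes

Removing point defects through thin tubes is the idea of the dipole construction of Brezis et al. (1986) and Bethuel (1990). There the cost is proportional to length. Here the gradient part of the construction turns out to be free, by a parabolic scaling like that of Candès and Donoho (2004).

Let $\Gamma:J\to\mathcal C$ be a smooth embedded compact arc, parametrized by length. Let $M(t)$ be a smooth family of orthogonal matrices with first column $\Gamma'(t)$. Near the arc we use the coordinates $\mu=\Gamma(t)+M(t)(0,y)$.

Let $\mathcal D$ be the open unit ball of $\mathbb R^{d-1}$. Take a vector function $Z$ and a scalar function $g$, both smooth and compactly supported in $\operatorname{int}J\times\mathcal D$. For small $w>0$ put
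$$W_w(\mu)=M(t)Z(t,y/w)+\nabla_\mu\big[w\,g(t,y/w)\big].$$
With $Y=y/w$ we have, uniformly in the tube,
$$M(t)^{\mathsf T}W_w=Z(t,Y)+(0,\nabla_Yg(t,Y))+O(w).\tag{4}$$

**Lemma 3.** *With a constant depending only on $d$,*
$$\limsup_{w\to0}N(W_w)\le C_d\int_J\|Z(t,\cdot)\|_{C^{d-1}}\,dt .$$

*Proof.* In the tube, $|\nabla_\mu y_i|=1+O(w)$ and the volume element is $(1+O(w))w^{d-1}dt\,dY$. The derivatives of order $d-1$ of the first term of $W_w$ are bounded by $w^{1-d}(C_d\|Z(t,\cdot)\|_{C^{d-1}}+O(w))$. Lemma 2(a) gives the stated bound for this term.

For the second term, use a smooth partition of unity in $t$ at scale $\sqrt w$. It splits $w\,g(t,y/w)$ into $O(w^{-1/2})$ pieces. For the piece at $t_i$, introduce affine coordinates $(z_1,z')$ by
$$\mu=\Gamma(t_i)+M(t_i)(\sqrt w\,z_1,\ wz').$$
The piece is supported in a fixed ball in these coordinates.

On that ball, $(t-t_i)/\sqrt w$ and $y/w$ have derivatives of each order bounded uniformly in $i$ and $w$. The only derivative for which this is not immediate is $\partial(y/w)/\partial z_1$. It is bounded because the derivative of $y$ in the direction $\Gamma'(t_i)$ vanishes at $\Gamma(t_i)$, and so is $O(\sqrt w)$ on the ball.

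By Lemma 2(b), the gradient of each piece costs $O(w)$. The total is $O(\sqrt w)$. ∎

A *plug* for a vector $v\ne0$ is a map $\Xi\in C_c^\infty(\mathcal D;\mathbb R^d)$ such that $v+\Xi$ never vanishes. Its *degree* is that of the normalized map $v+\Xi$ from the sphere $\bar{\mathcal D}/\partial\mathcal D$ to $S^{d-1}$.

Degree identifies $\pi_{d-1}(\mathbb R^d\setminus\{0\})$ with $\mathbb Z$. Hence two plugs for $v$ of equal degree are joined by a smooth path of plugs. By compactness, such a path consists of plugs of the same degree for all vectors near $v$.

**Lemma 4.** *Let $v=(a,v')\in\mathbb R\times\mathbb R^{d-1}$ be nonzero, and let $\delta>0$. For each of the degrees $1$ and $-1$, there is a plug for $v$ of the form $Z+(0,\nabla g)$, with $Z$ and $g$ smooth and compactly supported in $\mathcal D$, and $\|Z\|_{C^{d-1}}\le C_d(|a|+\delta)$.*

*Proof.* If $v'=0$, take $g=0$ and let $Z$ be $|a|$ times a fixed plug of the required degree for $(\operatorname{sign}a,0)$.

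Otherwise fix a smooth nonincreasing function $\gamma$ on $[0,1]$, constant near 0 and zero near 1. Require that $\gamma'=-1$ at exactly two points $r_1<r_2$, with $\gamma''(r_1)<0<\gamma''(r_2)$. Put $g(Y)=|v'|\gamma(|Y|)$. Then $v'+\nabla g$ vanishes exactly at the two points $Y_i=r_iv'/|v'|$. Its Jacobian determinants there are $|v'|^{d-1}\gamma''(r_i)(-1/r_i)^{d-2}$, which have opposite signs.

Fix $\zeta\in C_c^\infty(0,1)$ with $\zeta(r_1)=1$ and $\zeta(r_2)=-1$, and put
$$Z(Y)=\big(\pm(|a|+\delta)\zeta(|Y|),\,0\big).$$
The first coordinate of $v+Z+(0,\nabla g)$ has opposite nonzero signs at $Y_1$ and $Y_2$, so we have a plug. The direction $(1,0)$ has exactly one preimage, and it is regular. It is $Y_1$ or $Y_2$ according to the sign chosen, so both degrees occur. ∎

### A.6 Carrying a Zero Out of the Ball

Let $\mathcal B'\subset\mathcal C$ be a closed ball, concentric with $\mathcal B$ and strictly larger.

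**Lemma 5.** *Let $V$ be smooth with finitely many zeros in $\mathcal B'$, and let $p\in\mathcal B$ be a zero at which $DV$ is invertible. Let $\Gamma$ be a piecewise $C^1$ path in $\mathcal B'$ from $p$ to $\partial\mathcal B'$. For each $\delta>0$ there is a smooth $W$ with*
$$N(W)\le C_d\int_\Gamma|V\cdot d\mu|+\delta .$$
*It vanishes near the zeros of $V$ in $\mathcal B$ other than $p$, and these are the only zeros of $V+W$ in $\mathcal B$.*

*Proof.* We first make two reductions. Add to $V$ the field $DV(p)(\mu-p)-V(\mu)$, cut off smoothly at distance $\rho$ from $p$. By Lemma 2(a) this costs $O(\rho^3)$. For small $\rho$ it creates no zeros, and it changes the path integral arbitrarily little. So we may assume that $V$ is linear in $\mu-p$ near $p$.

Next approximate $\Gamma$ by a polygon from $p$ that avoids the other zeros, erase its loops, and round its corners. The integral increases arbitrarily little. We obtain a smooth embedded arc $\Gamma:[0,T]\to\operatorname{int}\mathcal B'$, straight near $p$, with $\Gamma(T)\notin\mathcal B$. Extend it backwards along a straight line to $[-t_0,T]$, with $t_0$ small, and take $M(t)$ constant for $|t|\le t_0$. Write
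$$v(t)=M(t)^{\mathsf T}V(\Gamma(t))=(a(t),v'(t)).$$
Then $\int_0^T|a(t)|\,dt$ is the path integral. We now choose $Z$ and $g$ in the field $W_w$ of Section A.5.

*The start of the tube.* For $|t|\le t_0$ we have $M^{\mathsf T}V=\Lambda(t,y)$, with $\Lambda$ an invertible linear map. Choose a smooth $\beta:[-t_0,t_0]\to[0,2t_0]$ with $\beta(t)>t$, equal to 0 near $-t_0$ and to $2t_0$ near $t_0$. Choose a nonnegative $\chi\in C_c^\infty(\mathcal D)$ equal to one near 0. Put
$$g=0,\qquad Z(t,Y)=\beta(t)\chi(Y)\,\Lambda(-1,Y).$$
Then
$$\Lambda^{-1}M^{\mathsf T}(V+W_w)=\big(t-\beta\chi,\ (w+\beta\chi)Y\big),$$
which never vanishes. This part adds $O(t_0^2)$ to the bound of Lemma 3.

Moreover, $Z(t_0,\cdot)$ is a plug for $v(t_0)$, of some degree $\sigma=\pm1$. Indeed, the map $(1-2\chi,2\chi Y)$ has no zero, and it takes the direction $(-1,0)$ only at the regular point $Y=0$.

*The rest of the tube.* On $[t_0,T]$ we have $v(t)\ne0$. Fix $\delta'>0$. By Lemma 4 and compactness, we can divide $[t_0,T]$ into finitely many closed intervals with the following property. On each interval, a single pair $(Z,g)$ gives a plug of degree $\sigma$ for every $v(t)$, and $\|Z\|_{C^{d-1}}\le C_d(|a(t)|+2\delta')$.

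At each division point, including $t_0$, join the two adjacent plugs by a smooth path of plugs. Traverse this path in a short interval just after the division point. There, interpolate $g$ between its two values and let $Z$ be the remainder. The norms of these functions $Z(t,\cdot)$ do not depend on the length of the interval. So the transitions add arbitrarily little to the bound of Lemma 3.

Finally, cut $Z$ and $g$ off near $T$, where the tube lies outside $\mathcal B$. Between $t_0$ and this cutoff, $|v+Z+(0,\nabla_Yg)|$ has a positive minimum. By (4), $V+W_w$ has no zero there when $w$ is small. Outside the tube $V$ is unchanged. Lemma 3 gives the cost bound, on taking $t_0$, then $\delta'$, then the transition intervals, and then $w$ small enough. ∎

### A.7 Proof of Theorem 3

We use the following theorem of Peixoto (1962); see also Palis and de Melo (1982, Chapter 4). For each $k\ge1$, the Morse–Smale fields are open and dense among the $C^k$ vector fields on the two-dimensional sphere. Such a field has finitely many zeros and closed orbits, and the forward limit set of every trajectory is one of them. By openness, the smooth Morse–Smale fields are also dense.

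**Lemma 6.** *Let $V$ be smooth and $p\in\operatorname{int}\mathcal B'$. There are fields $W\in C_c^\infty(\mathcal C;\mathbb R^d)$, arbitrarily small in $C^d$, such that*
$$\inf_\Gamma\int_\Gamma|(V+W)\cdot d\mu|=0,$$
*where $\Gamma$ runs over the piecewise $C^1$ paths in $\mathcal B'$ from $p$ to $\partial\mathcal B'$.*

*Proof.* Take a two-dimensional plane through $p$, and let $\Delta$ be the disc in which it meets $\mathcal B'$. Project $V$ onto the plane and rotate it through a right angle. Cut the result off outside a neighbourhood of $\Delta$, and regard it as a field $X$ on the sphere.

Approximate $X$ in $C^d$ by a smooth Morse–Smale field $X'$. Rotate $X'-X$ back, extend it to be constant in the directions normal to the plane, and multiply by a fixed cutoff in $C_c^\infty(\mathcal C)$ equal to one on $\mathcal B'$. Call the result $W$. In $\Delta$, the trajectories of $X'$ are orthogonal to $V+W$.

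For $z\in\Delta$, let $\varrho(z)$ be the infimum of the path integral over paths in $\Delta$ from $z$ to $\partial\Delta$. This function is Lipschitz, vanishes on $\partial\Delta$, and is constant along trajectories of $X'$ within $\Delta$.

If $\varrho(z)>0$, the forward trajectory of $z$ never reaches $\partial\Delta$. By continuity, $\varrho(z)$ is then the value of $\varrho$ on one of finitely many zeros or closed orbits. So $\varrho$ takes finitely many values. Since $\Delta$ is connected, $\varrho\equiv0$. ∎

We can now prove Theorem 3. By Sard's theorem and Lemma 2(a), adding a small constant field with a cutoff makes all zeros in $\mathcal B$ nondegenerate, at arbitrarily small cost. There are then finitely many. It suffices to reduce their number at arbitrarily small cost, keeping the remaining ones nondegenerate.

Choose $\mathcal B'$ to contain no further zeros, and apply Lemma 6 at a zero $p\in\mathcal B$. By Lemma 2(a) the perturbation has arbitrarily small cost. Being small in $C^1$, it leaves exactly one nondegenerate zero near each old zero, and no others in $\mathcal B'$. Let $p'$ be the zero near $p$.

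If $p'\notin\mathcal B$, the number of zeros in $\mathcal B$ has fallen. Otherwise, follow the short segment from $p'$ to $p$ and then a path given by Lemma 6. The integral along this path is arbitrarily small, so Lemma 5 removes $p'$ at arbitrarily small cost. Induction and the subadditivity of $N$ complete the proof. ∎
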